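# UNIQUENESS OF COMPLETELY SEPARABLE CONSTRAINTS IN GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A constraint in $n$ variables is completely separable when its function is a sum of terms, each depending on one linear form (its direction). We ask how far the boundary of the feasible set determines this sum. Throughout, the terms are real analytic, the boundary has nonzero Gauss–Kronecker curvature somewhere, and no auxiliary variables are admitted. Suppose that two sums with the same boundary use fewer than $\lfloor (n+1)^2/4\rfloor$ directions in all. Then either they are proportional, or their ratio depends on fewer than $n/2$ linear forms and every term whose direction lies outside the span of those forms is an exponential polynomial. This bound is sharp. If each sum has exactly $n$ terms and $n\ge5$, the ratio is a monomial $c\exp\ell$. The directions are then unique, unless some terms are polynomials of degree at most two or the constraint is a signomial plus a function of $\ell$. The monomial theorem fails for $n=4$, where Jacobi's elliptic functions give a convex counterexample.

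## 1. Introduction.

Duffin, Peterson and Zener [2] developed a duality theory for posynomial programs, and Peterson and Ecker [9] developed one for quadratically constrained programs. Peterson [8] placed both within one symmetric format, in which a cone carries the linear structure of a problem and a list of functions carries the rest. He observed that a problem can be cast in this format in many ways, and that the most useful castings are the most separable ones. His two examples of *complete* separability are signomial and quadratic programming.

Each casting brings its own perturbations and its own geometric dual. It is therefore natural to ask how many completely separable castings one constraint can have. In both of Peterson's examples there are several, since a sum of squares can be rotated and a signomial can be divided by one of its monomials.

This paper shows that exceptions of these two kinds are essentially the only ones, for analytic constraints with curved boundary, without auxiliary variables, and with a limited number of terms. Theorem 4A allows the number of terms to grow quadratically with the number $n$ of variables, and finds that all exceptions involve exponential polynomials. Theorem 6A treats $n$ terms in $n\ge5$ variables, and finds that the only freedom is a monomial factor. Section 7 shows that the quadratic bound and the number five are both sharp.

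When the *values* of a sum of such terms are known on an open set, uniqueness is classical. It underlies the Darmois–Skitovich theorem [5], the identification of ridge functions [1], and the identifiability of shallow networks [3,11,12]. Exponential polynomials also occur as exceptional cases in recent work on Kolmogorov–Arnold networks [14]. A feasible set, however, reveals only *one level set*, which leaves an unknown function as a factor. The nearest results known to us that start from one hypersurface are the Lie–Wirtinger theorem on double translation manifolds [7], which concerns sums of curves rather than sums of functions, and the descriptions of isometries of Orlicz-type spaces [4,10], which use the whole unit sphere. We know of no earlier theorem for the present problem.

Three devices are borrowed: the removal of terms by differentiation [1,5], the study of the span of Hessians [3], and a count in Lemma 6a modelled on the Waring rank bound of [6]. The theta identity in section 7 is Jacobi's [13]. Apart from standard facts about analytic and elliptic functions, the proofs are self-contained.

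## 2. Completely Separable Formulations.

Consider one constraint of Peterson's problem $A(0,0)$, and suppose that the cone is a subspace. The argument of the constraint then ranges over a subspace, which we parameterize by $z\in E_n$, so its coordinates become linear forms in $z$. Let $V$ be the space of all linear forms on $E_n$, and let $S^2V$ be the space of quadratic forms. We compare two formulations under the following hypotheses, which remain in force throughout.

**(I)** On a common open convex set $C\subseteq E_n$,
$$F=\sum_{i=1}^{N}f_i(x_i),\qquad G=\sum_{j=1}^{N'}g_j(y_j),$$
where the *terms* $f_i,g_j$ are real analytic functions of one variable, and the *directions* $x_i,y_j$ are nonzero elements of $V$. Within each sum, terms with parallel directions have been merged.

**(II)** In some open subset of $C$, the functions $F$ and $G$ have the same zero set $S$, a connected hypersurface on which $dF\neq0$ and $dG\ne0$.

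**(III)** The Gauss–Kronecker curvature of $S$ is not identically zero. Equivalently, the map $(z,t)\mapsto t\,dF(z)$ from $S\times(0,\infty)$ to $V$ is a local diffeomorphism somewhere.

No convexity is assumed. Hypothesis (III) is automatic when all $f_i''>0$ and the $x_i$ span $V$. Conversely, (III) forces the directions of each sum to span $V$, so $N,N'\ge n$. The case $N=n$ is that in which $F$ separates after a linear change of coordinates.

Let $Z$ be the set of directions occurring in $F$ or $G$, with parallel ones identified. Let $D$ be the cardinality of $Z$, and let $Q\subseteq S^2V$ be the span of the squares of its members. Thus
$$\dim Q\le D\le N+N'.$$

We use logarithmic variables, so a *monomial* is a function $c\exp\ell$ with $\ell\in V$, and a *signomial* is a finite sum of monomials. An *exponential polynomial* is a finite sum of polynomials multiplied by exponentials of complex linear forms. In one variable, these are the solutions of nontrivial homogeneous linear differential equations with constant coefficients.

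Since everything is analytic, we may replace $S$ by any nonempty open piece, and we do so freely to avoid the zeros of functions that do not vanish identically. An identity such as $G=cF$, once proved locally, holds on all of $C$.

## 3. The Ratio of Two Formulations.

By (II), the *ratio* $\rho=G/F$ is analytic and nonzero near $S$. Differentiating $G=\rho F$ twice, and writing Hessians as quadratic forms, we obtain
$$2\,dF\,d\rho=\sum_j g_j''\,y_j^2-\rho\sum_i f_i''\,x_i^2\in Q\qquad\text{on }S. \tag{1}$$
Let $U\subseteq V$ be the span of the forms $d\rho(z)$, $z\in S$, and let $r=\dim U$.

The first lemma shows that the products in (1) span a large space unless $r$ is small. For a subspace $L\subseteq V$, we write $LV$ for the kernel of the reduction $S^2V\to S^2(V/L)$.

**Lemma 3a.** *Let $p$ and $w$ be analytic maps from a connected manifold into an $n$-dimensional space $V$. Suppose that $p$ is a submersion and that the values of $w$ span a subspace $U$ of dimension $r$. If $R$ is the span of the products $pw$, then*
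$$\dim R\ge s(n-s+1)\quad\text{for each integer }s\text{ with }1\le s\le\min\{r,(n+1)/2\}.$$
*Moreover, if $p$ and $w$ are independent at a point and span the plane $L$ there, then $\dim(R\cap LV)\ge n$.*

*Proof.* At such a point, differentiating $pw$ gives, for each $v\in V$, an element of $R$ of the form $vw+pv'$. Modulo $p$ these elements span a space of dimension $n-1$, and $pw$ itself is a nonzero element divisible by $p$. This proves the last assertion.

We prove the first by induction on $s$. If $p$ and $w$ are everywhere dependent, then $R$ contains the squares of an open set of forms. Hence $\dim R=n(n+1)/2\ge(n+1)^2/4\ge s(n-s+1)$.

Otherwise choose a point at which they are independent, and at which $p\notin U$ if $U\ne V$. The case $s=1$ follows from the last assertion. If $s\geq2$, reduce both maps modulo the fixed plane $L$. The reduced values of $w$ span a space of dimension $r-1$ if $U\ne V$, and of dimension $n-2$ if $U=V$. Both numbers are at least $s-1$. The induction hypothesis in $V/L$ now gives
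$$\dim R\ge n+(s-1)(n-s)=s(n-s+1).$$
q.e.d.

The next lemma carries information from $S$ to a full neighborhood of $S$.

**Lemma 3b.** *If $a=n-r\geq 1$ and $D<\binom{a+2}{3}$, then $\rho$ is locally a function of the forms in $U$.*

*Proof.* Let $u:E_n\to E_r$ be given by a basis of $U$. We may assume that $dF\notin U$, so that $u|_S$ is a submersion. Since $d\rho\in U$ along $S$, we have $\rho=\rho_0(u)$ on $S$ for some analytic $\rho_0$.

Along $S$, the differential of $\rho-\rho_0(u)$ lies in $U$ and is a multiple of $dF$, so it is zero. Therefore $H=G-\rho_0(u)F$ is divisible by $F^3$. If $H\not\equiv0$, write $H=\tau F^k$, where $k\ge3$ and $\tau\not\equiv0$ on $S$. Differentiating $k$ times along the fibers of $u$, and denoting reduction modulo $U$ by a bar, we find on $S$ that
$$k!\,\tau\,(\overline{dF})^k=\sum_j g_j^{(k)}\bar y_j^{\,k}-\rho_0\sum_i f_i^{(k)}\bar x_i^{\,k}.$$
By (III), the left sides span $S^k(V/U)$, whose dimension is $\binom{a+k-1}{k}\ge\binom{a+2}{3}$. The right sides span at most $D$ dimensions. This contradiction shows that $H\equiv0$. q.e.d.

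The third lemma is the source of the exponential polynomials.

**Lemma 3c.** *Suppose that $\rho$ is a nonconstant function of the forms in a subspace $U$. Then each term of $F$ or $G$ whose direction is not in $U$ is an exponential polynomial.*

*Proof.* By symmetry it suffices to treat a term of $F$, with direction $x\notin U$. Say that a direction is *related* to $x$ if, after scaling, it is congruent to $x$ modulo $U$.

For each unrelated direction, choose a vector that annihilates it and $U$, and on which $x$ equals one. The product of the corresponding $k$ derivatives commutes with $\rho$. It removes the unrelated terms and differentiates each related term $k$ times.

Apply this operator to $G=\rho F$, and restrict to a plane $z_0+sv+tv'$, where $v$ annihilates $U$, $x(v)=1$, and $v'$ is generic. The result is
$$\rho(t)\sum_i\phi_i(s+\alpha_it)=\sum_j\gamma_j(s+\beta_jt).$$
Here $\rho(t)$ is nonconstant, the $\alpha_i$ are distinct real numbers, and so are the $\beta_j$. The $\phi_i$ are translates of the $k$th derivatives of the related terms of $F$.

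Put $P_\xi=\prod_j(d/dt-\beta_j\xi)$, and define polynomials in $\xi$ by
$$A_{mi}(\xi)=\frac{d^m}{dt^m}P_\xi\big(\rho(t)e^{\alpha_i\xi t}\big)\Big|_{t=0},\qquad m=0,1,2,\dots$$
Applying $\partial_t^m\prod_j(\partial_t-\beta_j\partial_s)$ to the preceding identity, and setting $t=0$, gives
$$\sum_iA_{mi}(d/ds)\,\phi_i=0\qquad\text{for all }m.$$
If the matrix $(A_{mi})$ has a nonzero minor $\Delta(\xi)$ that uses all its columns, then $\Delta(d/ds)\phi_i=0$ for each $i$, and we are done.

Otherwise its columns are dependent for every complex $\xi$. For each $\xi\ne0$ there is then a nonzero combination $B_\xi$ of the functions $e^{\alpha_i\xi t}$ such that $P_\xi(\rho B_\xi)=0$. Thus $\tilde B_\xi=\rho B_\xi$ is a combination of the functions $e^{\beta_j\xi t}$. Taking $\xi=1$ and $\xi=\iota=\sqrt{-1}$, we obtain
$$\tilde B_1B_\iota=B_1\tilde B_\iota .$$
The exponents in $B_1,\tilde B_1$ are real, and those in $B_\iota,\tilde B_\iota$ are purely imaginary. Fix an exponent that occurs in $B_\iota$, and compare on both sides the exponentials having that imaginary part. This shows that $\tilde B_1$ is a constant multiple of $B_1$. Hence $\rho$ is constant, a contradiction. q.e.d.

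## 4. Formulations with Fewer than $\lfloor(n+1)^2/4\rfloor$ Directions.

The three lemmas combine to give our first main result.

**Theorem 4A.** *Assume (I–III), and suppose that $D<\lfloor(n+1)^2/4\rfloor$. Then*
$$r<n/2\qquad\text{and}\qquad r(n-r)\le D-n,$$
*and $G/F$ is locally a function of the forms in $U$. If $r=0$, then $G=cF$ for a constant $c$. If $r>0$, then each term of $F$ or $G$ whose direction is not in $U$ is an exponential polynomial.*

*Proof.* Apply Lemma 3a to $p=t\,dF$ and $w=d\rho$ on $S\times(0,\infty)$. By (1), we have $R\subseteq Q$. If $r\ge n/2$, the choice $s=\lceil n/2\rceil$ gives $D\ge\lfloor(n+1)^2/4\rfloor$. Hence $r<n/2$, and $\dim R\ge r(n-r+1)$.

Reduction modulo $U$ annihilates $R$. It leaves at least $n-r$ dimensions of $Q$, because $Z$ spans $V$. Thus
$$D\ge r(n-r+1)+(n-r)=n+r(n-r).$$
Finally, $a=n-r\ge(n+1)/2$, so $D<a^2\le\binom{a+2}{3}$. Lemmas 3b and 3c give the remaining assertions. q.e.d.

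**Corollary 4A1.** *Under the hypotheses of Theorem 4A, suppose that the directions of those terms of $F$ that are not exponential polynomials span at least $n/2$ dimensions. Then $G=cF$. Moreover, the nonpolynomial terms of $G$ and of $cF$ have the same directions and differ only by polynomials.*

*Proof.* These directions cannot all lie in $U$, so $r=0$. Group $G-cF=0$ by direction. Derivatives that annihilate all directions but one show that each group is a polynomial. q.e.d.

The corollary applies, for example, when the terms of $F$ are logistic functions, entropies $t\log t$, or nonintegral powers. Nothing is assumed about the terms of $G$ beyond (I), and no genericity is required. If neither sum has polynomial terms, the two formulations have the same subspace, up to the order and scale of its coordinates.

The consequence for duality is direct. Suppose that $G=cF$ with $c>0$. The perturbed constraints $F+\mu\le0$ and $G+c\mu\le0$ then coincide. If $h$ and $\tilde h$ are the conjugate transforms of $F$ and $G$ on $C$, the functions in Peterson's geometric inequality satisfy
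$$\tilde h^+(y,\lambda)=h^+(y,c\lambda).$$
An arbitrarily small piece of the unperturbed boundary thus fixes both objects, up to scale.

## 5. Five and Six Variables.

When $N=N'=n$, Theorem 4A applies for every $n\ge7$. In this section we suppose that $N=N'=n\in\{5,6\}$, where a finer argument is needed.

**Lemma 5a.** *Either $r\le1$, or $Z$ lies in the union of two three-dimensional subspaces of $V$.*

*Proof.* Suppose that $r>0$ and that no such subspaces exist. By (III), we may regard $w=d\rho$ as an analytic function of $p=t\,dF$ on an open subset of $V$, with $pw\in Q$. Since $Q\ne S^2V$, we may assume that $p$ and $w$ are independent. We may also assume that $p$ lies in no proper subspace spanned by members of $Z$.

At a given $p$, let $L=\langle p,w\rangle$, let a bar denote reduction modulo $L$, and put $m=n-2=\dim\bar V$. By the last assertion of Lemma 3a,
$$\dim\bar Q\le 2n-n=m+2.$$
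We record two facts.

(a) *The set $\bar Z$ does not lie in the union of two two-dimensional subspaces, real or complex.* Otherwise $Z$ splits into two parts, each lying together with $p$ in a four-dimensional subspace. The span of each part is proper, so it omits $p$ and has dimension at most three.

(b) *No nonzero $c\in\bar V$ satisfies $c\bar V\subseteq\bar Q$.* Otherwise $\bar Q$ has dimension at most two modulo $c$. Since $\bar Z$ spans $\bar V$, this forces $m=3$ and leaves at most two nonparallel members of $\bar Z$ modulo $c$. That contradicts (a).

Let $M$ be the derivative of $w$ with respect to $p$. Differentiating $pw\in Q$ once and twice gives, for all $u,v\in V$,
$$vw+p\,Mv\in Q,\qquad \bar u\,\overline{Mv}+\bar v\,\overline{Mu}\in\bar Q. \tag{2}$$
Taking $u\in L$ and using (b), we see that $ML\subseteq L$. So $M$ induces an endomorphism $T$ of $\bar V$, and $Mw=\alpha p+\beta w$ with $\alpha,\beta$ analytic in $p$.

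The first relation in (2), with $v=w$, shows that $w^2+\alpha p^2\in Q$. Differentiate this twice and reduce modulo $L$. Together with the second relation in (2), we obtain, for all $u,v\in\bar V$,
$$(Tu)(Tv)+\alpha uv\in\bar Q,\qquad u\,Tv+v\,Tu\in\bar Q. \tag{3}$$
Replace $u$ by $Tu$ in the second of these and subtract the first. Then $v\,(T^2-\alpha)u\in\bar Q$, so $T^2=\alpha$ by (b).

Suppose that $\alpha\ne0$. Over the complex numbers, $\bar V$ is the sum of two eigenspaces $V_+$ and $V_-$ (one may be zero), and (3) gives $S^2V_+\oplus S^2V_-\subseteq\bar Q$.

- If $m=4$, the bound $\dim\bar Q\le6$ forces both eigenspaces to be two-dimensional and the inclusion to be an equality. Hence $\bar Z\subseteq V_+\cup V_-$, contrary to (a).
- If $m=3$, the bound $\dim\bar Q\le5$ shows that one eigenspace is two-dimensional, and that a nonzero linear functional on $S^2\bar V$ annihilates $\bar Q$. This functional defines a conic that contains $\bar Z$ and a projective line. The conic is therefore a pair of lines, contrary to (a).

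Hence $T^2=0$. If $T$ has rank one and $c$ spans its image, then (3) gives $c\bar V\subseteq\bar Q$, contrary to (b). If $T$ has rank two, then $m=4$, and there is a basis $e_1,e_2,c_1,c_2$ with $Te_i=c_i$. By (3), $\bar Q$ contains the six independent elements
$$c_1^2,\quad c_1c_2,\quad c_2^2,\quad e_1c_1,\quad e_2c_2,\quad e_1c_2+e_2c_1.$$
All six vanish modulo $\langle c_1,c_2\rangle$, while $\bar Q$ does not. This contradicts $\dim\bar Q\le6$.

Thus $T=0$ at every point, so $Mv=\sigma(v)p+\eta(v)w$ for linear functionals $\sigma,\eta$ depending analytically on $p$. The derivative of $Mv$ in the direction $u$ is congruent to $\sigma(v)u$ modulo $L$, and it is symmetric in $u$ and $v$. Choosing $u\in\ker\sigma$ outside $L$ gives $\sigma=0$. Every derivative of $w$ is therefore parallel to $w$, and $r=1$. q.e.d.

The second alternative in Lemma 5a leads to functional equations in three variables.

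**Lemma 5b.** *Let $F_0=f_1(x_1)+f_2(x_2)+f_3(x_3)$ be an analytic function of three variables, and suppose that the multiples of $dF_0$ contain an open set of forms. Let $G_0$ be a sum of at most three terms. If $G_0=\theta(F_0)$, with $\theta$ analytic and $\theta'\ne0$, then $\theta$ is affine.*

*Proof.* Suppose that $\theta''\ne0$, and write $p=dF_0=\sum p_ix_i$. The identity
$$G_0''-\theta'F_0''=\theta''p^2$$
shows that the squares of the directions span all quadratic forms. So $G_0$ has three directions $y_j$, and the six squares are a basis. The $y_j$ are independent because $dG_0=\theta'p$.

Let $R_i(p)$ be the coefficient of $x_i^2$ when $p^2$ is expanded in this basis. Then $R_i$ is quadratic in $p$, and
$$R_i(x_k)=\delta_{ik},\qquad R_i(y_j)=0,\qquad f_i''(x_i)=-(\theta''/\theta')R_i(p).$$
In particular $f_i''\not\equiv0$. We may thus use $p_i=f_i'(x_i)$ as coordinates and write $f_i''=\phi_i(p_i)$.

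The ratios $\phi_i(p_i)/\phi_k(p_k)=R_i/R_k$ are homogeneous of degree zero. By Euler's relation, the three functions $p_i\phi_i'/\phi_i$ equal one constant $\kappa$. So $R_i/R_k$ is a nonzero multiple of $(p_i/p_k)^\kappa$, and $\kappa$ is an integer.

If $\kappa\le0$, the identity $R_1p_1^{-\kappa}=cR_2p_2^{-\kappa}$ fails at $p=x_1$. If $\kappa\ge1$, then $R_i=c_ip_i^\kappa R_0$, where $c_i\ne0$ and $R_0$ is a nonzero homogeneous polynomial of degree at most one. But $R_0$ must vanish at the three independent forms $y_j$, which is impossible. q.e.d.

**Lemma 5c.** *If $Z\subseteq W_1\cup W_2$, where $\dim W_1=\dim W_2=3$, then $\rho$ is locally a function of at most one linear form.*

*Proof.* We have $W_1+W_2=V$. Let $\ell$ span $W_1\cap W_2$ if $n=5$, and let $\ell=0$ if $n=6$. Write $F=F_1-F_2$ and $G=G_1-G_2$, where $F_\nu$ and $G_\nu$ have their directions in $W_\nu$. We regard $F_\nu$ and $G_\nu$ as functions on the three-dimensional space dual to $W_\nu$.

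For $n=6$, each part has three terms. For $n=5$, each sum has a three-term part and a two-term part, and the directions of the latter form a basis of its $W_\nu$ together with $\ell$. By (III):

- the multiples of the differential of a three-term part contain an open subset of its $W_\nu$;
- for $n=5$, the plane spanned by $\ell$ and the differential of any part is not locally constant.

The hypersurface $S$ consists of the pairs of points at which $(\ell,F_1)$ and $(\ell,F_2)$ agree. We may assume that these maps are submersions (omitting $\ell$ when $n=6$). Since $G_1=G_2$ on $S$, there is an analytic function $\theta(\ell,t)$ with
$$G_\nu=\theta(\ell,F_\nu),\qquad \nu=1,2.$$
Here $\theta_t\ne0$ because $dG\neq 0$. Let $\omega(\ell,\cdot)$ be the inverse of $\theta(\ell,\cdot)$. If $\theta_{tt}\equiv0$, then $\rho=\theta_t$ depends only on $\ell$, as required. For $n=6$ this follows from Lemma 5b. So let $n=5$, and suppose that $\theta_{tt}\ne0$.

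Choose $\nu$ so that $G_\nu$ has two terms, and choose a vector $v$ that annihilates their directions and has $\ell(v)=1$. Then
$$\partial_vF_\nu=\chi(\ell,F_\nu),\qquad\text{where }\chi=-\theta_\ell/\theta_t.$$
Take the directions of $F_\nu$ as a basis, adjoining $\ell$ if there are only two. The Hessians of $F_\nu$ and $\partial_vF_\nu$ are diagonal in this basis. With $p=dF_\nu$, the form
$$\chi_{tt}\,p^2+2\chi_{t\ell}\,p\ell+\chi_{\ell\ell}\,\ell^2$$
is therefore diagonal too. Unless it is a multiple of $\ell^2$, the plane $\langle p,\ell\rangle$ contains a basis form not parallel to $\ell$, and so is one of finitely many planes. That cannot happen on an open set. Hence $\chi=at+\psi(\ell)$ for a constant $a$. Interchanging $F$ and $G$, we obtain a constant $b$ as well, with
$$\omega_\ell=a\omega+\psi(\ell),\qquad \theta_\ell=b\theta+\tilde\psi(\ell). \tag{4}$$

The second equation gives $\theta_t=\exp(b\ell)\,\theta_0'(t)$ for some function $\theta_0$. The first reads $\theta_\ell=-(at+\psi)\theta_t$. Differentiating it in $t$, we get
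$$(at+\psi(\ell))\,\theta_0''=-(a+b)\,\theta_0'.$$
So $\psi$ is constant. By symmetry, $\tilde\psi$ is constant.

If $b=0$, then $\theta=\theta_0(t)+\tilde\psi\ell$ for a suitable choice of $\theta_0$. Choose $\mu$ so that $F_\mu$ has three terms. Then $G_\mu-\tilde\psi\ell=\theta_0(F_\mu)$, and the left side is a sum of at most three terms. This contradicts Lemma 5b. The case $a=0$ is symmetric.

Suppose finally that $ab\ne0$. By adding one constant to both $F_1,F_2$ and another to both $G_1,G_2$, we arrange that $\psi=\tilde\psi=0$. Then (4) gives
$$\theta=c\exp(b\ell)\,|t|^\gamma,\qquad \gamma=-b/a\notin\{0,1\}.$$
For the index $\nu$ chosen above, $\partial_vF_\nu=aF_\nu$. No term of $F$ is constant, by (III). So, after scaling its directions, $F_\nu=\sum c_i\exp x_i$, with two or three nonzero summands. Number the directions so that $\ell\notin\langle x_1,x_2\rangle$. Put $\pi_i=c_i\exp(x_i)/F_\nu$ and $q=\sum\pi_ix_i$. Then
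$$G_\nu''/G_\nu=(b\ell+\gamma q)^2+\gamma\Big(\sum\pi_ix_i^2-q^2\Big).$$
The left side lies in a fixed two-dimensional space, because $G_\nu$ has two terms. The right side is polynomial in $\pi$, so it lies in that space whenever $\sum\pi_i=1$.

Take $\pi_1=1-s$ and $\pi_2=s$, and put $h=b\ell+\gamma x_1$ and $d=x_2-x_1$. The right side becomes
$$h^2+s\,\gamma(2hd+d^2)+s^2\,\gamma(\gamma-1)d^2 .$$
Since $h$ and $d$ are independent, so are the three coefficients. This is a contradiction. q.e.d.

## 6. Uniqueness up to a Monomial.

It remains to identify a ratio that depends on one linear form.

**Lemma 6a.** *If $\rho$ is a function of one form $\ell$ and $N+N'\le3n-4$, then $\rho$ is a monomial.*

*Proof.* Assume that $\rho$ is nonconstant. For each nonzero $v\in\ker\ell$,
$$\partial_vG=\rho(\ell)\,\partial_vF.$$
Both derivatives are exponential polynomials by Lemma 3c, and they are nonzero by (III). Restriction to a generic line shows that $\rho$ is a quotient of exponential polynomials in one variable. The identity therefore extends meromorphically to complex $z$.

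Suppose that $\rho$ has a complex zero $\zeta$. On the hyperplane $\ell=\zeta$ we then have
$$\sum_jy_j(v)\,g_j'(y_j)=0\qquad\text{for all }v\in\ker\ell,$$
where we sum over the $y_j$ not parallel to $\ell$. These are $n-1$ independent linear relations among the functions $g_j'(y_j)$ on the hyperplane. So those functions span at most $N'-(n-1)$ dimensions.

At a generic point of the hyperplane, their differentials span the same subspace of $V/\langle\ell\rangle$ as the directions of the nonaffine terms of $G$. That subspace has dimension at least $n-2$, because the values of $dG$ span $V$ and the affine terms contribute only one fixed form. Hence $N'\ge2n-3$. Since $N\ge n$, this contradicts the hypothesis.

Interchanging $F$ and $G$ excludes poles. Thus $\rho$ is a quotient of two entire functions of order at most one with the same zeros. By Hadamard's factorization theorem, $\rho=c\exp(b\ell)$. The constants are real because $\rho$ is real. q.e.d.

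**Theorem 6A.** *Assume (I–III), and suppose that either*

(i) $N=N'=n\ge5$, *or*

(ii) $n\ge8$ *and* $N+N'\le3n-5$.

*Then $G=c\exp(\ell)\,F$ on $C$, for some constant $c\neq0$ and some (possibly zero) linear form $\ell$.*

*Proof.* If $n\ge7$, both hypotheses give $D\le3n-5$ and $D<\lfloor(n+1)^2/4\rfloor$. In Theorem 4A, the case $r\ge2$ would require $D\ge n+2(n-2)=3n-4$. So $\rho$ is a function of at most one form.

If $n=5$ or $6$, the same conclusion follows from Lemmas 5a and 5c, together with Lemma 3b in the case $r\le1$ (where $D\le12<\binom63$). Lemma 6a completes the proof. q.e.d.

The following corollary shows how Peterson's two examples account for the possible ambiguities.

**Corollary 6A1.** *In the situation of Theorem 6A:*

(i) *if $\ell\ne0$, then $F$ is a signomial plus a function of $\ell$;*

(ii) *if $\ell=0$ and $N=N'=n$, then the terms of $G$ and of $cF$ that are not polynomials of degree at most two have the same directions, and differ only by such polynomials.*

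*Proof.* For (i), let $P$ and $\tilde P$ be the sums of the terms of $cF$ and of $G$ whose directions are not parallel to $\ell$. They are exponential polynomials by Lemma 3c, and $\tilde P-\exp(\ell)P$ is a function of $\ell$. Derivatives preserve the unique decomposition of an exponential polynomial by exponents. So each component of $\tilde P-\exp(\ell)P$ is itself a function of $\ell$.

Consider a nonzero component $\pi(x_i)\exp(\lambda x_i)$ of $P$ with $\lambda\ne0$. Its product with $\exp\ell$ must cancel a component $\tilde\pi(y_j)\exp(\mu y_j)$ of $\tilde P$. Thus
$$\mu y_j=\lambda x_i+\ell,\qquad \tilde\pi(y_j)=\pi(x_i).$$
The real forms $x_i$ and $y_j$ are then independent, so $\lambda$ is real and $\pi$ is constant. The polynomial component of $P$ is a function of $\ell$, because the exponent $\ell$ does not occur in $\tilde P$. This proves (i).

For (ii), evaluate $\sum g_j'''y_j^3=c\sum f_i'''x_i^3$ at a generic point. The first derivatives of this cubic form span the space generated by those $x_i^2$ with $f_i'''\ne0$. Since the $x_i$ are independent, the only squares in that space are multiples of these $x_i^2$. The same holds for the $y_j$. So the directions match, and then so do the third derivatives. q.e.d.

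## 7. Sharpness and the Exceptional Dimension Four.

The monomial factor does occur. If $F=\sum_{i=1}^n\exp x_i-1$ in coordinates $x_1,\dots,x_n$, then $\exp(-x_1)F$ is again a sum of $n$ terms, with directions $x_1$ and $x_i-x_1$, $i\ge2$.

The bound in Theorem 4A cannot be raised for any $n\ge2$. Split the coordinates into groups of sizes $k=\lfloor n/2\rfloor$ and $n-k$. Let $P$ and $P'$ be the sums of their exponentials, and put
$$F=P-1-P',\qquad G=(P-1)^2-P'^2.$$
On $S$, the coefficient vector of $dF$ fills an open part of an affine hyperplane that misses the origin, so (III) holds. The number of directions is
$$D=\binom{k+1}{2}+\binom{n-k+1}{2}=\lfloor(n+1)^2/4\rfloor .$$
The ratio is $\rho=P-1+P'$, for which $r=n$.

The bound $3n-5$ in Theorem 6A cannot be raised to $3n-2$. Let $F=\sum x_i^2-1$, let $\phi(t)=t^3-t$, and let $b^2=(n-1)/3$. Then
$$x_nF=\frac1{2n-2}\sum_{i<n}\big[\phi(x_n+bx_i)+\phi(x_n-bx_i)\big]$$
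has $2n-2$ terms, and it has the same zero set as $F$ where $x_n\ne0$.

We now show that Theorem 6A(i) fails in four variables, even for compact convex feasible sets. Let $\operatorname{cn}$ be Jacobi's function with modulus $k$, where $1/2<k^2<1$. Let $k'^2=1-k^2$, and let $K$ be its real quarter period. On the cube $(-K,K)^4$ put
$$F(u)=-\sum_{i=1}^4\log\operatorname{cn}u_i-\log\frac{k^2}{k'^2}.$$
Each term is even and analytic, tends to $+\infty$ at $\pm K$, and satisfies
$$(-\log\operatorname{cn})''=k^2\operatorname{cn}^2+k'^2/\operatorname{cn}^2>0.$$
Since $F(0)<0$, the set $B=\{F\le0\}$ is a convex body inside the cube, and its boundary has positive curvature.

**Theorem 7A.** *The body $B$ is invariant under the reflection*
$$Ju=u-\tfrac12(u_1+u_2+u_3+u_4)(1,1,1,1).$$
*Consequently, $F$ and $G=F\circ J$ are convex four-term formulations of the same feasible set, and they satisfy (I–III). Their ratio is not a monomial.*

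*Proof.* Let $q$ be the nome, and put $x=\pi u/2K$. We use the standard formulas [13, Chapters 21 and 22]
$$\vartheta_2(x)=\sum_{m\in\mathbb Z+1/2}q^{m^2}e^{2imx},\qquad \vartheta_4(x)=\sum_{m\in\mathbb Z}(-1)^mq^{m^2}e^{2imx},\qquad \operatorname{cn}u=\sqrt{k'/k}\;\frac{\vartheta_2(x)}{\vartheta_4(x)},$$
together with the positivity of $\vartheta_4$ on the real line.

Let $\Lambda=\mathbb Z^4\cup(\mathbb Z+\frac12)^4$. For $m\in\mathbb Z^4$, the number $|m|^2$ has the parity of $\sum m_i$. On the other half of $\Lambda$ it is an odd integer. Hence
$$\Theta:=\prod_{i=1}^4\vartheta_4(x_i)-\prod_{i=1}^4\vartheta_2(x_i)=\sum_{m\in\Lambda}(-q)^{|m|^2}e^{2i\langle m,x\rangle}.$$
The map $J$ is orthogonal and preserves $\Lambda$, so it preserves $\Theta$. (This is one of Jacobi's identities [13, §21.22].)

On the cube,
$$\Theta=(1-e^{-F})\prod_i\vartheta_4(x_i),$$
which has the sign of $F$. So the interior of $B$ is the connected component of $\{\Theta<0\}$ that contains the origin. It follows that $JB=B$.

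Along the segment $u=(t,0,0,0)$, the function $F$ tends to infinity as $t\to K$. The function $G$ stays bounded there, because the coordinates of $Ju$ are $\pm t/2$. Thus $G/F$ is not a monomial. q.e.d.

The proof shows that $B$ is invariant under every orthogonal symmetry of $\Lambda$, that is, under the reflection group $F_4$ of order $1152$. Thus $B$ is the unit ball of a non-Euclidean four-dimensional Orlicz space with isometries that do not permute the coordinate axes.

For $n\ge5$, there is no such ball $\{\sum f(u_i)\le1\}$ with $f$ even, analytic and nonquadratic, and $f''>0$. Indeed, apply Theorem 6A to its defining function and the image of that function under a linear symmetry. Evenness forces $\ell=0$, and Corollary 6A1(ii) then shows that the symmetry permutes the axes.

We have not classified the exceptions in three and four variables, nor decided the cases $N+N'=3n-4$ and $3n-3$ of Theorem 6A(ii). Nonanalytic terms and formulations with auxiliary variables also lie outside the present results.
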